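# Limits of Causal Discovery in Mixtures of Confounded Populations

Claude

*Autonomous unpublished manuscript*

**Abstract.** When data are pooled from $k$ populations, the population label confounds every observed variable. Mazaheri, Gordon, Rabani and Schulman showed that a bounded-degree causal DAG is nevertheless generically identifiable, for any $k$, once enough variables are observed. They assume that the label is the only hidden variable. We show that this assumption cannot be removed, and determine exactly how many populations can be tolerated without it. Let the observables take $q$ values, and allow hidden confounders with two children each. For $k<q$, rank tests identify the ancestral graph up to Markov equivalence. For $k\ge q$, identifiability fails for graphs of degree 6, however many variables are observed. For $k\ge q+1$, there are graphs of degree 14 and every size whose mixtures satisfy no equality constraint at all, and this threshold is also exact. In particular, three populations of binary variables can produce every distribution near uniform, whichever way the variables are placed on the graph.

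## 1 INTRODUCTION

A structural causal model constrains the distribution it generates, and causal discovery reads the graph back from those constraints. Hidden variables remove constraints. For each kind of hidden variable, the question is whether enough of them remain.

Two kinds are understood separately. *Local* confounders leave conditional independencies among the observables, from which FCI recovers an ancestral graph up to Markov equivalence [Spirtes et al., 2000]. No bound on their number of states is needed. A *global* confounder, such as a population label, leaves no conditional independence. If it has only $k$ states, however, it leaves rank constraints. Mazaheri et al. [2023] expose these by agglomerating binary variables into larger ones. They identify DAGs of degree $\Delta$ from $O(\Delta^3\log k)$ variables.

Pooled data will usually contain both kinds. It is natural to expect that agglomeration upgrades FCI just as it upgrades the PC algorithm, perhaps at the cost of more variables. We prove that no number of variables suffices, for this or any other method.

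### 1.1 Problem Statement

There are $n$ observables $X_v$, $v\in V$, with values in $\mathbb Z_q$, where $q\ge2$. A graph $\mathcal G$ on $V$ with directed and bidirected edges is *ancestral* if it has no directed cycle and no bidirected edge joins a vertex to one of its ancestors.

The *canonical DAG* of $\mathcal G$ replaces each $v\leftrightarrow w$ by $v\leftarrow L_{vw}\to w$, where $L_{vw}$ is hidden and has $r$ states. "Separation" means d-separation of observables in this DAG. An ancestral graph is *maximal* (a MAG) if every nonadjacent pair is separated by some set of observables. Two MAGs are *Markov equivalent* if they have the same separations. Degrees count edges of both types.

Now add a hidden source $U$ with $k$ states and an arrow to every observable. Let $\Theta(\mathcal G,k,r)$ be the space of strictly positive conditional probability tables for the resulting DAG. A parameter $\omega$ gives the observed distribution
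$$P_\omega(x)=\sum_u \Pr(u)\;\mathbb E_L\prod_{v\in V}\theta_{u,v}\big(x_v\mid x_{\mathrm{Pa}(v)},(L_{vw})_{w\leftrightarrow v}\big).$$
These distributions form the *model* $\mathcal M(\mathcal G,k,r)$. It is semialgebraic, and it can only grow when $k$, $r$ or the edge set grows.

**Definition 1.** Fix $k$ and $r$. MAGs $\mathcal G,\mathcal H$ are *generically distinguishable* if a Lebesgue-null set can be deleted from each parameter space so that no distribution arises from both. We say that $\mathcal H$ *masks* $\mathcal G$ if, whichever null set is deleted for $\mathcal H$, almost every parameter of $\mathcal G$ gives the same distribution as a remaining parameter of $\mathcal H$.

Generic identifiability requires non-equivalent graphs to be generically distinguishable. Masking is a much stronger failure: a procedure that is almost always right on $\mathcal H$ is then almost always wrong on $\mathcal G$.

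**Assumptions.** Mazaheri et al. assume faithfulness, a known $k$, and no hidden variable besides $U$. We drop only the last assumption. Unfaithful parameters form a null set [Meek, 1995], so Definition 1 allows faithfulness and any other generic condition to be imposed.

### 1.2 Contributions

**Two exact thresholds.** Lemma 3 and Theorems 1–3 combine into the following statement.

**Corollary 1.** *Identifiability is lost exactly at $k=q$:*

1. *If $k<q$, any two non-equivalent MAGs are generically distinguishable, for every $r\ge2$.*
2. *If $k\ge q$, then for every $n\ge4$ and all large $r$ there are two MAGs on $n$ vertices, of degree at most 6 and with different skeletons, one of which masks the other.*

*The last equality constraint can be lost exactly at $k=q+1$:*

3. *If $k\le q$, the model of every MAG of degree at most $\Delta$ on more than $4(\Delta+1)^{4\Delta+3}$ vertices satisfies a nontrivial polynomial equation, for every $r$.*
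4. *If $k>q$, then for every $n$ and every $r\ge2q^n$ there is a MAG on $n$ vertices, of degree at most 14, whose model contains a neighborhood of the uniform distribution.*

Parts 2 and 4 are the main results. Part 1 is the known rank test applied to MAGs, and it needs no agglomeration. In the worst case, then, observing more variables does not allow even one more population. By comparison with part 4, a bounded-degree DAG has $O(n)$ parameters per population, so it needs exponentially many populations to fill an open set.

**The obstruction.** Our examples contain long bidirected paths, and this is necessary. If the bidirected components have bounded size, $O(\log k)$ variables again suffice (Proposition 1).

### 1.3 Related Works

**Global confounding.** The closest work is Mazaheri et al. [2023]. It builds on methods for mixtures of products [Allman et al., 2009], of Markov random fields [Anandkumar et al., 2012], and of Bayesian networks with a known graph [Gordon et al., 2023]. Zjawin et al. [2021] derive rank constraints from hidden variables of small cardinality. Stanghellini and Vantaggi [2013] and Alexandr et al. [2024] study identifiability and dimension for mixtures of undirected models.

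**Local confounding.** MAGs are due to Richardson and Spirtes [2002]. Evans [2018] determined all equality constraints of a discrete Bayesian network whose hidden variables are unrestricted. That theorem does not cover a confounder restricted to $k$ states. We borrow its technique of perturbing the uniform distribution along bidirected-connected sets: Lemmas 4, 5 and 8 are self-contained adaptations. The new ingredients are the two graph families and the arguments about their mixtures.

**Both together.** Asiaee et al. [2025] treat local and pervasive confounding together in linear Gaussian models, and obtain identifiability under structural assumptions. We know of no earlier impossibility result for large bounded-degree ancestral graphs with a fixed number of populations.

## 2 PRELIMINARIES

**Notation.** $\mathrm{Pa}$ and $\mathrm{An}$ denote observed parents and strict ancestors. A superscript $+$ includes the argument, so $\mathrm{Pa}^+(D)=D\cup\mathrm{Pa}(D)$. A set $A$ is *ancestral* if $\mathrm{An}^+(A)=A$. A *sink* of $D$ is a vertex of $D$ with no child in $D$. A set is *linked* if the bidirected edges inside it connect it. The maximal linked sets are the *districts*.

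We write $\mu$ for the uniform distribution. Fix a basis $e_1,\dots,e_{q-1}$ of the real functions on $\mathbb Z_q$ that sum to zero, and put $e_0=0$.

**Function spaces.** Let $Z_D$ be the space of real functions of $x_{\mathrm{Pa}^+(D)}$ that sum to zero over $x_h$ for each sink $h$ of $D$. Equivalently, every Fourier character occurring in such a function has support that lies in $\mathrm{Pa}^+(D)$ and contains the sinks of $D$.

For ancestral $A$, this says that the support $S$ satisfies $\mathrm{An}^+(S)=A$. Sorting characters by $\mathrm{An}^+(S)$ gives an orthogonal decomposition
$$\mathbb R^{\mathbb Z_q^V}=\bigoplus_{A\text{ ancestral}}Z_A,\tag{1}$$
where $Z_\emptyset$ consists of the constants.

**Separation.** We use the ordered local Markov property.

**Lemma 1** [Richardson, 2003]. *Let $v$ be a sink of an ancestral set $A$, and let $D$ be the maximal linked subset of $A$ containing $v$. Then $\mathrm{Pa}^+(D)\setminus\{v\}$ separates $v$ from $A\setminus\mathrm{Pa}^+(D)$. In particular, in an ancestral graph, $\mathrm{Pa}(v)$ separates $v$ from its other ancestors.*

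**From dimension to non-identifiability.** The next lemma reduces our task to comparing dimensions. Proofs omitted from the main text appear in Appendix A.

**Lemma 2.** *Let a model have dimension $d$, and call a set of distributions negligible if its $d$-dimensional Hausdorff measure is zero. Deleting a null set of parameters removes only a negligible set from the model. The preimage of a negligible set is null. Consequently, if $\mathcal M(\mathcal G,k,r)\subseteq\mathcal M(\mathcal H,k,r)$ and the two have equal dimension, then $\mathcal H$ masks $\mathcal G$.*

## 3 RANK TESTS

For disjoint $S,S',C\subseteq V$, let $M[S,S'\mid c]$ be the matrix with entries $P(x_S,x_{S'},X_C=c)$. The rank test of Mazaheri et al. carries over to MAGs.

**Lemma 3.** *Let $r\ge2$ and $q^{|S|},q^{|S'|}>k$. If $C$ separates $S$ from $S'$, every $M[S,S'\mid c]$ has nonnegative rank at most $k$. Otherwise, for almost every parameter, every $M[S,S'\mid c]$ has rank greater than $k$.*

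When $k<q$, this applies to all nonempty $S,S'$, which proves part 1 of Corollary 1.

When $k=q$, the test is vacuous for single variables, but a different constraint survives. Each variable gives an unbiased estimate of class membership, by the matrix inversion used for proxies in Kuroki and Pearl [2014]. Two such estimates must agree.

**Theorem 1.** *Let $k\le q$, and let $\mathcal G$ be a MAG of degree at most $\Delta$ with $n>4(\Delta+1)^{4\Delta+3}$. There are disjoint nonempty sets $W,B$ of equal size such that $\det M[W,B]=0$ throughout $\mathcal M(\mathcal G,k,r)$, for every $r$.*

*Proof.* We may take $k=q$. We first find distinct $v,v'$ with $v\notin\mathrm{Pa}(v')$, and a set $B$ of the same size as $W=\mathrm{Pa}^+(\{v,v'\})$ and disjoint from it, such that each of $v,v'$ is separated from $B$ by its parents.

If at least $4(\Delta+1)$ vertices have no parents, four of them are pairwise nonadjacent. Use two as $v,v'$ and two as $B$. Otherwise some directed path has $4\Delta+4$ vertices, since if not, $n\le4(\Delta+1)\cdot(\Delta+1)^{4\Delta+2}$. Let $v'\to v$ be its last edge. As $|W|\le2\Delta+2$, we can choose $B$ on the path. In both cases Lemma 1 gives the separations.

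For almost every parameter, all the $q\times q$ matrices $\big(\Pr(x_v\mid x_{\mathrm{Pa}(v)},u)\big)_{x_v,u}$ are invertible. Indeed, their determinants are rational functions of the parameter that are nonzero at suitable mixtures of products. So there is a function $g(x_v,x_{\mathrm{Pa}(v)})$ with
$$\mathbb E[g\mid x_{\mathrm{Pa}(v)},u]=\mathbf 1\{u=1\}.$$
Since $k\ge2$, this function depends on $x_v$. Define $g'$ likewise for $v'$. It does not depend on $x_v$, so $g\ne g'$. The separations give, for every $b$,
$$\mathbb E\big[g\,\mathbf 1\{X_B=b\}\big]=\Pr(U=1,X_B=b)=\mathbb E\big[g'\,\mathbf 1\{X_B=b\}\big].$$
Thus $g-g'$ is a nonzero left null vector of $M[W,B]$. The determinant vanishes for almost every parameter, and hence for all. ∎

## 4 CONSTRUCTIONS

We first show how pairwise confounders create interactions across a whole linked set. We then use this tool on two families of graphs.

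### 4.1 Perturbing Along Bidirected Edges

Call $\prod_{v\in D}\phi_v(x_v,x_{\mathrm{Pa}(v)})$ an *elementary function on $D$* if each $\phi_v$ is real and sums to zero over $x_v$.

**Lemma 4.** *The elementary functions on $D$ span $Z_D$.*

Let $\psi_\alpha=\prod_{v\in D_\alpha}\phi_{\alpha,v}$, for $\alpha=1,\dots,N$, be elementary functions on linked sets with $|D_\alpha|\ge2$. Choose a rooted spanning tree $T_\alpha$ of bidirected edges in each $D_\alpha$.

Let $r_0$ be the least power of two exceeding $N$. Give each bidirected edge $vw$ a fresh, independent, uniform bit string with $r_0$ values. Let $\xi_{vw,1},\dots,\xi_{vw,N}\in\{\pm1\}$ be distinct nonconstant parities of that string. They have mean zero and are pairwise orthogonal. For $\delta>0$ and $t\in(-1,1)^N$, put
$$\nu_v=\delta\sum_{\alpha:\,v\in D_\alpha}t_{\alpha,v}\,\phi_{\alpha,v}\prod_{w:\,vw\in T_\alpha}\xi_{vw,\alpha},$$
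where $t_{\alpha,v}=t_\alpha$ at the root of $T_\alpha$ and $t_{\alpha,v}=1$ elsewhere.

Each $\nu_v$ sums to zero over $x_v$ and has mean zero over the fresh variables. Given positive tables $\theta_v$, we can therefore fix $\delta$ so that $\theta_v+\nu_v$ is a positive table, for all $t$ and all nearby $\theta_v$.

**Lemma 5.** *Let $Y\subseteq V$ contain every $D_\alpha$, and suppose the $\theta_v$ do not involve the fresh variables. Then*
$$\mathbb E_\xi\prod_{v\in Y}(\theta_v+\nu_v)=\sum_I\Big(\prod_{\alpha\in I}\delta^{|D_\alpha|}t_\alpha\psi_\alpha\Big)\prod_{v\in Y\setminus\bigcup_{\alpha\in I}D_\alpha}\theta_v,\tag{2}$$
*where $I$ ranges over the index sets, including the empty one, whose $D_\alpha$ are pairwise disjoint.*

*Proof.* In a term of the expanded product, each vertex selects either $\theta_v$ or one index $\alpha$. The fresh variable of an edge occurs only at its endpoints, through at most one parity at each. So the term averages to zero unless, whenever a vertex selects $\alpha$, its neighbors in $T_\alpha$ also do. In that case each selected $\alpha$ is selected on exactly $D_\alpha$, and all signs cancel in pairs. ∎

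### 4.2 The Band: $q+1$ Populations Erase Every Constraint

**Definition 2.** The *band* $\mathcal B_n$ has vertices $1,\dots,n$. The edge between $i<j$ depends on $j-i$:

| $j-i$ | 1, 2, 3, 6 | 4, 5, 7 | at least 8 |
|---|---|---|---|
| edge | $i\leftrightarrow j$ | $i\to j$ | none |

**Lemma 6.**

*(a) $\mathcal B_n$ is a MAG of degree at most 14.*

*(b) Every ancestral set with at least two sinks is linked.*

*(c) If $v\le7$, then $\mathrm{An}(v)=\mathrm{Pa}(v)$. If $v\ge8$, the three parents of $v$ are the sinks of $\mathrm{An}(v)$, and for each $w<v$ at most one of them lies in $\mathrm{An}(w)$.*

These properties already rule out agglomeration.

**Lemma 7.** *In $\mathcal B_n$, no conditioning set separates two sets that each have at least two vertices.*

By Lemma 3, when $k\ge q$, no agglomerated rank test removes an edge for generic parameters. This holds even if the pairwise confounders are binary.

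To rule out all other equality constraints, we need two steps. Call a positive distribution $Q$ *locally Markov* if each $Q(x_v\mid x_{\mathrm{An}(v)})$ depends only on $x_v$ and $x_{\mathrm{Pa}(v)}$. The first step shows that, near $\mu$, a single population obeys no further restriction.

**Lemma 8.** *For some $r_0\le2q^n$, every locally Markov $Q$ sufficiently close to $\mu$ lies in $\mathcal M(\mathcal B_n,1,r_0)$ and is realized with uniform hidden variables.*

*Proof.* For each ancestral set $A$ with at least two sinks, choose a basis of $Z_A$ consisting of elementary functions on $A$. These sets are linked by Lemma 6(b). Apply Section 4.1 to all the chosen functions. By (1) there are fewer than $q^n$ of them, so $r_0\le2q^n$.

Temporarily allow $\theta_v$ to depend on all ancestors, so that $\theta_v\in 1/q+Z_{\mathrm{An}^+(v)}$. Let $Q_{\theta,t}$ be the distribution (2) with $Y=V$. At $\theta_v=1/q$ and $t=0$ it equals $\mu$, and its differential is
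$$(\dot\theta,\dot t)\longmapsto q^{1-n}\sum_v\dot\theta_v+\sum_\alpha\delta^{|D_\alpha|}q^{|D_\alpha|-n}\,\dot t_\alpha\psi_\alpha .$$
The ancestral sets with one sink are exactly the sets $\mathrm{An}^+(v)$. By (1), the differential is therefore a bijection onto the functions with total sum zero. The inverse function theorem writes every $Q$ near $\mu$ as $Q_{\theta,t}$, with $(\theta,t)$ near the base point.

No bidirected edge joins $v$ to $\mathrm{An}(v)$. The fresh variables at $v$ are therefore independent of $X_{\mathrm{An}(v)}$, and averaging over them gives $Q(x_v\mid x_{\mathrm{An}(v)})=\theta_v$. If $Q$ is locally Markov, it follows that $\theta_v$ uses only the parents of $v$. The tables $\theta_v+\nu_v$ are then parameters of $\mathcal B_n$. ∎

The second step splits an arbitrary distribution into locally Markov ones. Given the ancestors of $v$, the posterior over $q+1$ populations has $q$ degrees of freedom. Matching the conditional law of $X_v$ uses $q-1$ of them. We use the spare one to avoid disturbing earlier vertices.

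**Lemma 9.** *For every neighborhood $\mathcal O$ of $\mu$, every $P$ sufficiently close to $\mu$ is the average of $q+1$ locally Markov distributions in $\mathcal O$.*

*Proof.* By Lemma 6(c), only vertices $v\ge8$ impose conditions. For these vertices, write $Z_v=Z_{\mathrm{An}^+(v)}$ and let $\Pi_v$ be the orthogonal projection onto $Z_v$. Let $E_v$ average uniformly over the coordinates outside $\mathrm{An}(v)$. Then $E_v+\Pi_v$ averages over the coordinates outside $\mathrm{An}^+(v)$.

*Step 1: a linear system.* Index the populations by $\mathbb Z_q\cup\{*\}$. Define elements of $Z_v$ by
$$\eta_{u,v}=e_{u+x_{v-4}+x_{v-5}+x_{v-7}}(x_v)\quad(u\in\mathbb Z_q),\qquad \eta_{*,v}=0,\qquad \tau_{u,v}=\eta_{u,v}-\frac1{q+1}\sum_{u'}\eta_{u',v},$$
with the subscript of $e$ taken modulo $q$.

Write $P=q^{-n}(1+\rho)$. We seek $Q_u=q^{-n}(1+\rho+\sigma_u)$. The unknowns are functions $\sigma_u$, $u\in\mathbb Z_q$, each with total sum zero. We set $\sigma_*=-\sum_{u\in\mathbb Z_q}\sigma_u$, so that the $Q_u$ average to $P$. We require
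$$Q_u(x_v\mid x_{\mathrm{An}(v)})=(1+\varepsilon\tau_{u,v})/q,$$
which makes $Q_u$ locally Markov. For positive $Q_u$, this requirement is
$$\Pi_v(\rho+\sigma_u)=\varepsilon\tau_{u,v}\,(1+E_v\rho+E_v\sigma_u).$$

Keep the equations for $u\in\mathbb Z_q$. Replace the equation for $*$ by the sum of all $q+1$ equations, divided by $\varepsilon$. Since both $\tau_{u,v}$ and $\sigma_u$ sum to zero over the populations, we get the equivalent system
$$\Pi_v\sigma_u-\varepsilon\tau_{u,v}E_v\sigma_u=\varepsilon\tau_{u,v}(1+E_v\rho)-\Pi_v\rho\qquad(u\in\mathbb Z_q),\tag{3}$$
$$\sum_{u\in\mathbb Z_q}\eta_{u,v}E_v\sigma_u=\frac{q+1}{\varepsilon}\,\Pi_v\rho .\tag{4}$$
Every term lies in $Z_v$. The left sides define a linear map $\Lambda_\varepsilon$ into $\bigoplus_{v\ge8}Z_v^{q+1}$, which is continuous in $\varepsilon$.

It suffices to prove that $\Lambda_0$ is onto. Indeed, $\Lambda_\varepsilon$ then has uniformly bounded right inverses for small $\varepsilon$. If $\|\rho\|\le\varepsilon^2$, the right sides are $O(\varepsilon)$, so there is a solution $\sigma=O(\varepsilon)$. For a small enough fixed $\varepsilon>0$, all the $Q_u$ are positive and lie in $\mathcal O$.

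*Step 2: corrections at one vertex.* Let $W_v$ be the space of real functions of $x_{\mathrm{An}(v)}$ in which every Fourier character involves at least two parents of $v$. Lemma 6(c) and (1) give
$$\Pi_wW_v=0\ \text{ for all }w,\qquad E_wW_v=0\ \text{ for }w<v.\tag{5}$$
The first identity holds because the ancestral closure of each such support has at least two sinks. The second holds because no such support lies in $\mathrm{An}(w)$. Also, $E_v$ is the identity on $W_v$.

We claim that the map
$$W_v^{\,q}\to Z_v,\qquad (h_u)_{u\in\mathbb Z_q}\longmapsto\sum_u\eta_{u,v}h_u\tag{6}$$
is onto. Let $g\in Z_v$ be orthogonal to its image. Then each $g_u=\sum_{x_v}g\,\eta_{u,v}$ is a function of $x_{\mathrm{An}(v)}$ orthogonal to $W_v$. Fix the ancestors that are not parents, and call the parent values $y_1,y_2,y_3$. Orthogonality to $W_v$ gives
$$g_u=f_1(y_1)+f_2(y_2)+f_3(y_3).$$

Because $e_0=0$, this function vanishes whenever $y_1+y_2+y_3=-u$. Sum over the $q$ such triples with a given $y_1$. We obtain $qf_1(y_1)+\sum f_2+\sum f_3=0$, so $f_1$ is constant. The same holds for $f_2$ and $f_3$. Thus $g_u$ is constant in the parent values, and so it is zero.

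For fixed parent values, $\eta_{u,v}$ runs through $e_0,\dots,e_{q-1}$ as $u$ varies. Hence $g$, as a function of $x_v$, is orthogonal to every function that sums to zero. It also sums to zero itself, so $g=0$. This proves the claim.

*Step 3: solving in order.* Take any target for $\Lambda_0$. The spaces $Z_v$ are mutually orthogonal, so we can choose $\sigma_u\in\bigoplus_vZ_v$ to meet all the targets in block (3).

Now process $v=8,\dots,n$ in increasing order. Using (6), add elements of $W_v$ to the $\sigma_u$ so that the target in block (4) is met at $v$. By (5), this changes neither block (3) nor block (4) at an earlier vertex. Hence $\Lambda_0$ is onto. ∎

**Theorem 2.** *Let $k>q$ and $r\ge2q^n$.*

*(a) $\mathcal M(\mathcal B_n,k,r)$ contains a neighborhood of $\mu$.*

*(b) Whichever null sets of parameters are deleted, almost every distribution near $\mu$ is produced by each of the $n!$ relabelings of $\mathcal B_n$.*

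*(c) For every nonadjacent pair $i<j$, the MAG obtained by adding $i\to j$ masks $\mathcal B_n$.*

*Proof.* Apply Lemma 9 to the neighborhood from Lemma 8. The $q+1$ components use the same law for the hidden variables, so their average lies in $\mathcal M(\mathcal B_n,q+1,r_0)$. This proves (a).

Relabeling fixes $\mu$, so the $n!$ models contain a common neighborhood of it. Part (b) now follows from Lemma 2.

For (c), the vertex $i$ is already an ancestor of $j$. The enlarged graph is therefore ancestral, and it is maximal by Lemma 1. The two models are nested and full-dimensional, so Lemma 2 applies. ∎

Suppose $n\ge9$, and take any two variables. By (b), a single distribution has faithful explanations of degree at most 14 in which the first causes the second, the second causes the first, the two are confounded, and the two are nonadjacent. Part (c) is not restricted to distributions near uniform. It applies to almost every parameter of the band.

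### 4.3 The Ladder: $q$ Populations Hide an Edge

Theorem 1 rules out a large full-dimensional example when $k=q$. Instead, we construct two graphs whose constraints coincide.

**Definition 3.** For $n\ge4$, the *ladder* $\mathcal R_n$ has vertices $a_1,\dots,a_{\lceil n/2\rceil}$ and $b_1,\dots,b_{\lfloor n/2\rfloor}$. Its edges are
$$a_j\to a_i\ \text{ and }\ b_j\to b_i\quad\text{if }j-i\in\{1,2\},\qquad\quad a_i\leftrightarrow b_j\quad\text{if }|i-j|=1.$$
The graph $\mathcal R_n^*$ has the additional edge $a_1\leftrightarrow b_1$.

**Lemma 10.** *Both graphs are MAGs of degree at most 6.*

Write $a,b,y,z$ for the values at $a_1,b_1,b_2,a_2$ respectively, and $x'$ for the remaining values.

The ladder has two districts. One is $D=\{a_i:i\text{ odd}\}\cup\{b_i:i\text{ even}\}$, and the other is its complement $D'$. The sinks of $D$ are $a_1,b_2$, and $\mathrm{Pa}^+(D)=V\setminus\{b_1\}$. Thus $Z_D$ consists of the functions of $(a,y,z,x')$ that sum to zero over $a$ and over $y$. Likewise, $Z_{D'}$ consists of the functions of $(b,y,z,x')$ that sum to zero over $b$ and over $z$.

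The distribution of population $u$ factors as $F_uF'_u$, where $F_u=\mathbb E_L\prod_{v\in D}\theta_{u,v}$ and $F'_u$ is the corresponding factor for $D'$. Apply Lemma 5 within each district, using an elementary basis of $Z_D$ or $Z_{D'}$, and append the fresh variables to the existing hidden ones. This adds any sufficiently small $\psi_u\in Z_D$ to $F_u$, and any sufficiently small $\psi'_u\in Z_{D'}$ to $F'_u$.

Consequently, for some $r_0=r_0(n,q)$ and each $\omega\in\Theta(\mathcal R_n,k,r)$, the map
$$\Psi(\omega,\psi,\psi')=\sum_u\Pr(u)\,(F_u+\psi_u)(F'_u+\psi'_u)\tag{7}$$
sends a neighborhood of $(\omega,0,0)$ into $\mathcal M(\mathcal R_n,k,rr_0)$. Its derivative in $(\psi,\psi')$ at that point is
$$J_\omega(\psi,\psi')=\sum_u\Pr(u)\,(\psi_uF'_u+F_u\psi'_u).$$

We compare this derivative with the linear map
$$\pi(P)=\Big(\sum_{a,b}P,\ \sum_{b,y}P,\ \sum_{a,z}P\Big).$$
Let $K=\ker\pi$. Then $K^\perp$ consists of the sums $f(y,z,x')+f'(a,z,x')+f''(b,y,x')$.

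**Lemma 11.** *If $k\ge q$ and $r\ge r_0$, the image of $J_\omega$ equals $K$ for almost every $\omega$.*

*Proof.* We first check that the image lies in $K$. Since $F'_u$ is free of $a$, the function $\psi_uF'_u$ sums to zero over $a$. The value $y$ enters $F'_u$ only through the table of $b_1$, so $\sum_bF'_u$ is free of $y$. Hence $\psi_uF'_u$ also sums to zero over $(b,y)$, and it lies in $K$. The argument for $F_u\psi'_u$ is symmetric.

The entries of $J_\omega$ are polynomial in $\omega$, so it remains to find one $\omega$ whose image is all of $K$. Index $q$ of the populations by $\mathbb Z_q$, and choose
$$F_u\propto1+\varepsilon e_u(a)\,s(y,z),\qquad F'_u\propto1+\varepsilon e_u(b),\qquad s(y,z)=1+\gamma e_1(y)e_1(z).$$
These factors are realizable for small $\varepsilon,\gamma>0$. At $\gamma=0$ they describe product distributions, and the $\gamma$ term is a small perturbation in $Z_D$. The matrix $s$ is positive and has rank two.

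Let $g$ be orthogonal to the image of $J_\omega$. For each $u\in\mathbb Z_q$, the function $\sum_bgF'_u$ is orthogonal to $Z_D$. It is therefore a function free of $a$ plus a function free of $y$. Taking $u=0$ shows that $\sum_bg$ has this form, so $\sum_bg\in K^\perp$. Subtracting the case $u=0$ from the case $u=j$ shows that $\sum_bg\,e_j(b)$ has the same form. Hence
$$\lambda_{ij}=\sum_{a,b}g\,e_i(a)e_j(b)\qquad(1\le i,j<q)$$
is free of $y$. The same reasoning with $Z_{D'}$ shows that $\sum_ag\in K^\perp$ and that $s\lambda_{ij}$ is free of $z$.

For fixed $x'$, we therefore have $s(y,z)\lambda_{ij}(z)=h(y)$ for some function $h$. If $\lambda_{ij}$ is not identically zero, then $h\neq0$, and every column of $s$ is a multiple of $h$. This contradicts the rank of $s$. So all the $\lambda_{ij}$ vanish, which means that
$$g=\frac1q\sum_bg+\frac1q\sum_ag-\frac1{q^2}\sum_{a,b}g\ \in K^\perp .$$
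Thus the image contains $K$. ∎

**Theorem 3.** *For every $k\ge q$, every $n\ge4$ and all sufficiently large $r$, the graph $\mathcal R_n^*$ masks $\mathcal R_n$.*

*Proof.* Let $d=\max_r\dim\pi(\mathcal M(\mathcal R_n,k,r))$. Each marginal in $\pi$ omits $a$ or $b$. For a parameter of $\mathcal R_n^*$, these marginals are therefore unchanged if we average each of the tables at $a_1$ and $b_1$ over $L_{a_1b_1}$. The averaged tables are parameters of $\mathcal R_n$. Hence, for every $r$,
$$\dim\mathcal M(\mathcal R_n^*,k,r)\le d+\dim K.$$

Choose $r_1\ge r_0$ attaining $d$. For almost every $\omega\in\Theta(\mathcal R_n,k,r_1)$, the differential of $\omega\mapsto\pi(P_\omega)$ has rank $d$, and the image of $J_\omega$ is $K$. At such a point, the differential of (7) has rank $d+\dim K$. Therefore
$$\dim\mathcal M(\mathcal R_n,k,r)\ge d+\dim K\qquad\text{for }r\ge r_0r_1.$$
The two models are nested and have equal dimension, so Lemma 2 applies. ∎

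### 4.4 Small Districts Restore Identifiability

Both constructions have districts whose size grows with $n$. When districts are bounded, the conditioning and alignment method of Gordon et al. [2023] and Mazaheri et al. [2023] still works.

**Proposition 1.** *Let $k,r\ge2$. Consider two non-equivalent MAGs of degree at most $\Delta$ whose districts have at most $\kappa$ vertices. Put $\beta=2\kappa(\Delta+1)^2$. If $n\ge3(\beta^2+1)\lceil\log_qk\rceil$, the two MAGs are generically distinguishable.*

## 5 DISCUSSION

For identifiability from sufficiently many variables, the causal sufficiency assumption of Mazaheri et al. can be weakened to a bound on district size. It cannot be weakened to a bound on degree, even when every additional hidden variable has only two children. For binary observables, one population always permits generic identification, two can hide an edge, and three can erase every equality constraint.

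Theorems 2 and 3 use pairwise confounders whose number of states grows with $n$, as the usual setting of FCI permits. In Theorem 2(a), exponential growth is necessary. For fixed $k,q,\Delta$ there are only $O(nr^\Delta)$ parameters, while the simplex has dimension $q^n-1$. We leave open whether identifiability returns when $r$ is fixed and $n$ grows. By Lemma 7, agglomerated rank tests could not establish this.

Our results concern exact generic identifiability. We give no lower bound on the radius of the neighborhood in Theorem 2, and inequality constraints may exclude some graphs outside it. We have not optimized the degrees 6 and 14.

## Appendix A: Deferred Proofs

### A.1 Proof of Lemma 2

We use two standard facts [Bochnak et al., 1998]. A semialgebraic set is a finite union of smooth semialgebraic manifolds. The image of such a manifold under a polynomial map has dimension equal to the largest rank of the differential on it.

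Thus $\omega\mapsto P_\omega$ has maximal rank $d$. The parameters where the rank is smaller form a proper algebraic subset. This subset is null, and its image has dimension below $d$.

By the constant rank theorem, countably many charts cover the remaining parameters so that, in each chart, the map projects a box onto a $d$-dimensional manifold. In each chart, Fubini's theorem shows that a null set contains the whole fiber over only a negligible set of points. It also shows that the preimage of a negligible set is null. This proves the first two assertions.

For the last assertion, the distributions lost by deleting a null set for $\mathcal H$ are negligible. Their preimage in $\Theta(\mathcal G,k,r)$ is therefore null. ∎

### A.2 Proof of Lemma 3

Under separation, each population contributes a nonnegative matrix of rank one.

Otherwise, use the theorem of Meek [1995] that almost every parameter of a discrete Bayesian network is faithful. It gives a single population and a value $c$ for which the matrix has rank at least two.

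Add further populations that are product distributions. Each contributes a positive multiple of $pp'^{\top}$, where $p,p'$ are arbitrary positive product distributions on $S,S'$. Such vectors span their respective spaces. While the rank is at most $k$, we can therefore choose $p$ outside the column space and $p'$ outside the row space. This raises the rank by one.

So at most $k$ populations give rank greater than $k$, and some minor of order $k+1$ is a nonzero polynomial in $\omega$. Permuting the values of the variables in $C$ gives the same conclusion for every $c$. ∎

### A.3 Proof of Lemma 4

This is the $q$-ary form of the argument for Lemma 3.7 in the arXiv version of Evans [2018]. The value at a sink occurs only in its own factor, so elementary functions lie in $Z_D$.

Conversely, let $\zeta=\exp(2\pi\mathrm i/q)$. Take a character $\prod_{v\in\mathrm{Pa}^+(D)}\zeta^{c_vx_v}$ with $c_h\ne0$ at every sink $h$ of $D$. Start with $\phi_h=\zeta^{c_hx_h}$ at the sinks, and $\phi_v=\zeta^{x_v}$ at the other vertices of $D$.

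Every vertex $v\in\mathrm{Pa}^+(D)$ that is not a sink of $D$ has a child in $D$. Multiply that child's factor by the power of $\zeta^{x_v}$ that makes the total exponent of $x_v$ equal to $c_v$. Each factor still sums to zero over its own variable, and the product is the character. Expanding the factors into real and imaginary parts finishes the proof. ∎

### A.4 Proof of Lemma 6

The nonempty sums of 4, 5 and 7 are exactly the positive integers other than 1, 2, 3 and 6. So $i\in\mathrm{An}(j)$ precisely when $j-i\in\{4,5\}$ or $j-i\ge7$. Bidirected edges therefore join exactly the pairs that are incomparable under ancestry.

(a) The graph is ancestral and has degree at most 14. Every nonadjacent pair is comparable, and so is separated by Lemma 1.

(b) Let $A$ be ancestral with at least two sinks. The sinks are pairwise incomparable, so they lie in one maximal linked subset $A_1$ of $A$. Suppose that $A_0=A\setminus A_1$ is nonempty.

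Each $i\in A_0$ is comparable with every vertex of $A_1$, and is an ancestor of some sink. If $i\in\mathrm{An}(j)$ and $j\leftrightarrow j'$ within $A_1$, then $i\in\mathrm{An}(j')$, since otherwise $j'$ would be an ancestor of $j$. Hence $i$ is an ancestor of every vertex of $A_1$.

Let $v<v'$ be the two smallest vertices of $A_1$. Then $v\ge5$ and $A_0\subseteq\{1,\dots,v-4\}$. The parents $v'-4$ and $v'-5$ of $v'$ exist and lie in $A_0\cup\{v\}$. Since $v'-4>v-4$, we must have $v'-4=v$. But then $v'-5=v-1\notin A_0\cup\{v\}$, a contradiction.

(c) For $v\le7$, the only possible differences to ancestors are 4 and 5. For $v\ge8$, the three parents differ by 1, 2 and 3, so they are pairwise incomparable. They are therefore the sinks of $\mathrm{An}(v)$.

Finally, let $w=v-j$ with $j\ge1$. A parent $v-\ell$ lies in $\mathrm{An}(w)$ only if $\ell-j\in\{4,5\}$. The solutions are $(j,\ell)=(1,5),(2,7),(3,7)$, and their values of $j$ are distinct. ∎

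### A.5 Proof of Lemma 7

Let $S,S',C$ be disjoint with $|S|,|S'|\ge2$, and put $A=\mathrm{An}^+(S\cup S'\cup C)$. If $A$ has at least two sinks, it is linked. If it has a single sink $v$, then $\mathrm{An}(v)=A\setminus\{v\}$ has at least three vertices. This forces $v\ge8$, so $\mathrm{An}(v)$ is linked by Lemma 6(b,c). In both cases a bidirected path within $A$ joins $S$ to $S'$.

Separation is equivalent to separation in the moral graph of the canonical DAG restricted to $S\cup S'\cup C$ and its ancestors [Lauritzen et al., 1990]. Consecutive hidden variables on our path share a child in $A$, so they are adjacent in this moral graph. They form a path from $S$ to $S'$ that avoids $C$. ∎

### A.6 Proof of Lemma 10

Directed edges stay within the $a$'s or within the $b$'s and decrease the index. Bidirected edges cross between the two. So both graphs are ancestral, and their degrees are at most 6. Comparable nonadjacent pairs are separated by Lemma 1.

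A nonadjacent pair $a_i,b_j$ consists of the two sinks of $A=\mathrm{An}^+(\{a_i,b_j\})$. By Lemma 1, it suffices to show that they lie in different maximal linked subsets of $A$.

If $|i-j|\ge2$, the vertex with the smaller index has no bidirected edge in $A$. If $i=j$, the two lie in different districts of $\mathcal R_n$. In $\mathcal R_n^*$ such a nonadjacent pair has $i\ge2$, so $A$ does not contain the extra edge. ∎

### A.7 Proof of Proposition 1

Each population's distribution is a product of positive functions of the sets $\mathrm{Pa}^+(D)$, one for each district $D$. Form an undirected graph $\Gamma$ by joining two vertices whenever they share such a set in either MAG. Each set has at most $\kappa(\Delta+1)$ vertices, and each vertex lies in at most $\Delta+1$ sets per MAG. So $\Gamma$ has degree at most $\beta$.

Put $t=\lceil\log_qk\rceil$. Balls of radius two in $\Gamma$ have at most $\beta^2+1$ vertices, so we can greedily select $3t$ vertices at pairwise distance at least three. Divide them into sets $S_1,S_2,S_3$ of size $t$, and let $C$ contain all other vertices. In either model, the selected variables are independent given $U$ and $X_C$. Within a population, the conditional law of each depends only on its neighbors in $\Gamma$.

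For almost every parameter, and for all $i$ and $c$, the $k$ laws of $X_{S_i}$ given $(c,u)$ are linearly independent. This is because $q^t\ge k$, so the property holds at suitable mixtures of products. Each population is also generically faithful to its canonical DAG. Suppose that parameters with these properties, one for each MAG, give the same $P$.

By Kruskal [1977], a sum of $k\ge2$ three-way rank-one tensors whose three families of factors are each linearly independent has no other decomposition into $k$ rank-one terms. For each $c$, a unique permutation therefore matches the terms in the two decompositions of $P(x_{S_1},x_{S_2},x_{S_3},c)$.

Changing one coordinate of $c$ affects the conditional law of at most one selected variable. The laws on some $S_i$ are then unchanged in both models, and they determine the permutation. So one permutation works for every $c$.

The two models thus have the same population distributions. By faithfulness, the MAGs have the same separations, a contradiction. ∎
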